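\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\matM}{\mathbb{M}}
\newcommand{\QL}{\mathcal{Q}_L}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Long Steps Stabilize Projection Neural Networks for Every State-Dependent
Metric Exactly When the Recession Cone Lies in a Half-Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
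\maketitle

\begin{abstract}
A projection neural network whose metric moves with the state can cycle on a
strongly monotone variational inequality. The known remedies restrict the
structure or the variation of the metric. We ask whether a long step can replace
these restrictions, and we show that the feasible set decides. If its recession
cone lies in a two-dimensional half-plane, then every sufficiently long step
gives global exponential stability. This holds for every Lipschitz strongly
monotone operator and every metric with uniform spectral bounds that is
continuous at the solution. It covers compact sets and solid paraboloids in all
dimensions. On every other closed convex set, one affine operator and one smooth
metric defeat all steps simultaneously, on an open set of initial states. Thus
long steps always succeed on $\R^2_+$, while no step need succeed on $\R^3_+$.
The proof combines a length bound that is uniform in the step, a planar
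integrating factor, and a best-response limit in which jumps must be excluded.
For Lipschitz metrics on compact sets we give an explicit step threshold that is
optimal within a factor of two.
\end{abstract}

\noindent
{\bf Keywords:} projection neural networks; variational inequalities;
state-dependent metric; recession cone; gap function; best-response dynamics

\medskip
\noindent
{\bf AMS subject classification:} 34A60, 34D23, 47H05, 49J40, 90C33

\section{Introduction}

Let $\setS\subset\R^n$ be closed and convex, and let $F$ be Lipschitz and
strongly monotone on $\setS$. The variational inequality $\mathrm{VI}(F,\setS)$
asks for the unique $\bar x\in\setS$ with $\inner{F(\bar x)}{x-\bar x}\ge0$ for
all $x\in\setS$. A projection neural network approaches $\bar x$ by moving
continuously towards a projected forward step. With a positive definite
preconditioner $\matM(x)$, and with the projection taken in the norm of
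$\matM(x)^{-1}$, the network is
\begin{equation}\label{eq:flow}
\frac{dx}{dt}
=\lambda\Bigl(P_{\setS,\matM(x)^{-1}}\bigl(x-\alpha\matM(x)F(x)\bigr)-x\Bigr).
\end{equation}
The gain $\lambda>0$ fixes the unit of time. We call $\alpha>0$ the step.

Convergence of \eqref{eq:flow} is known when $\matM^{-1}$ is a Hessian or a
scalar multiple of the identity \cite{MJ}. The role of the Hessian hypothesis is
explained in \cite{ABB}. Alshahrani \cite{Als} treats a general Lipschitz metric
at short steps. He proves local exponential convergence, and global convergence
on compact sets when the metric varies slowly enough. He also shows that some
restriction is needed. On a disc, a rotating metric and a linear operator produce
an annulus of periodic orbits. Budgets on metric variation are likewise standard
in discrete time \cite{CV}.

In that counterexample the projection is inactive along the cycles, so a small
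change of $\alpha$ only changes their speed. A large change is different. It
pushes the forward point out of the disc, and the constraint starts to steer the
flow. This suggests leaving the metric alone and lengthening the step.
\begin{quote}
\emph{On which feasible sets does a long enough step make \eqref{eq:flow}
globally convergent, whatever the operator and the metric?}
\end{quote}

At a constant metric, long steps are harmless on every set. Fukushima showed that
the right-hand side of \eqref{eq:flow} is then a descent direction for the
regularized gap function at every $\alpha$ \cite{Fuk}. More general regularizers
are studied in \cite{WFM,LP}, and Zhu and Marcotte weaken the regularization to
obtain descent for monotone operators on compact sets \cite{ZM}. Recent stability
results valid at every step concern the Euclidean flow on compact sets
\cite{Harks} and linear-threshold networks \cite{RBBC}. On a compact set the
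formal limit $\alpha\to\infty$ is the best-response, or Frank--Wolfe, flow. That
flow contains no metric, and it converges for smooth monotone operators
\cite{HS,CKA,Hough}.

One might therefore expect the metric to be forgotten as $\alpha\to\infty$. On an
unbounded set this is false. Along recession directions the velocity can be of
order $\alpha$, and this fast motion depends on the metric at every step. A cone
that contains no line leaves no room for fast cycles. It may still leave room for
a fast spiral.

\begin{example}[An outward spiral of descent directions]\label{ex:spiral}
Let $\setS=\{x\in\R^3:x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and
$F(x)=(x_1-6x_2,\;6x_1+x_2,\;x_3)$. Then $F$ is $1$-strongly monotone and
$\bar x=0$. The curve $x(s)=e^s(\cos s,-\sin s,2)$ satisfies
\[
x'(s)\in\setS,\qquad \inner{F(x(s))}{x'(s)}=-e^{2s}<0 .
\]
The second relation allows a positive definite $\matM$ with $\matM F=-x'$ along
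the curve. The first keeps the forward point $x+\alpha x'$ feasible for every
$\alpha$.
\end{example}

The spiral needs three dimensions of recession directions, and a cycle needs a
whole plane of them. We prove that these are the only two obstructions. The
dimension of $\setS$ itself plays no role.

\paragraph{Contributions.}
\begin{itemize}
\item A complete answer to the question (Theorem~\ref{thm:class}). Long steps
always give global exponential stability if and only if the recession cone of
$\setS$ lies in a half-plane. The metric needs spectral bounds and continuity at
the single point $\bar x$. No integrability, Lipschitz regularity or variation
budget is assumed.
\item A guarantee for metrics that switch arbitrarily in time
(Theorem~\ref{thm:switch}). On the same sets, all trajectories end in any
prescribed neighbourhood of $\bar x$ once the step is long enough.
\item On every other set, an affine operator and a smooth metric for which an
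open set of initial states cycles or diverges at every step
(Proposition~\ref{prop:obstruction}).
\item An explicit step for Lipschitz metrics on compact sets, optimal within a
factor of two (Theorem~\ref{thm:explicit} and Example~\ref{ex:sharp}). It applies
to the counterexample of \cite{Als}.
\end{itemize}

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:geometry} proves
two geometric estimates. Section~\ref{sec:stability} follows a trajectory from far
away to the solution. Section~\ref{sec:obstruction} builds the counterexamples and
completes the classification. Section~\ref{sec:explicit} gives the explicit steps,
and Section~\ref{sec:further} lists what remains open.

\section{Formulation and Notation}\label{sec:notation}

The set $\setS\subset\R^n$ is closed and convex and has more than one point. We
write $\|\cdot\|$ for the Euclidean norm and its operator norm. For $L\ge1$, let
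$\QL$ be the set of symmetric matrices with spectrum in $[L^{-1},L]$. For
$Q\in\QL$ put $\|v\|_Q^2:=\inner{Qv}{v}$, and let $P_{\setS,Q}$ be the nearest-point
map onto $\setS$ in this norm. A \emph{plane} is always two-dimensional.

\subsection*{Standing assumptions}

\begin{assumption}[Operator]\label{ass:F}
There are $0<\mu\le K$ such that, for all $x,y\in\setS$,
\[
\inner{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le K\|x-y\| .
\]
\end{assumption}

\begin{assumption}[Spectral bounds]\label{ass:M}
There is $L\ge1$ with $Q(x):=\matM(x)^{-1}\in\QL$ for all $x\in\setS$.
\end{assumption}

Both assumptions hold throughout. The first gives a unique solution $\bar x$
\cite[Theorem~2.3.3]{FP}. A \emph{trajectory} is a locally absolutely continuous
map $x:[0,\infty)\to\setS$ that satisfies \eqref{eq:flow} almost everywhere. For a
locally Lipschitz metric, exactly one trajectory starts at each point of $\setS$
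\cite[Section~4]{Als}. For rougher metrics our statements apply to every
trajectory that exists.

After a translation and a change of the unit of time, we may assume
\[
\bar x=0,\qquad \lambda=1 .
\]
We do so everywhere, except in statements that display $\bar x$ or $\lambda$. In
particular $\inner{F(0)}{w}\ge0$ for $w\in\setS$, and so
$\inner{F(x)}{x}\ge\mu\|x\|^2$ on $\setS$.

\subsection*{The projected step}

For $x\in\setS$ and $Q\in\QL$ put
\[
d_Q:=P_{\setS,Q}\bigl(x-\alpha Q^{-1}F(x)\bigr)-x,
\qquad
\nu_Q:=-F(x)-\alpha^{-1}Qd_Q .
\]
The point $x+d_Q$ minimizes $\inner{F(x)}{w-x}+\|w-x\|_Q^2/(2\alpha)$ over
$w\in\setS$. The optimality condition and a comparison of values give, for all
$w\in\setS$,
\begin{gather}
\inner{\nu_Q}{w-x-d_Q}\le0,\label{eq:normal}\\
\inner{F(x)}{d_Q}\le\inner{F(x)}{w-x}+\frac{L}{2\alpha}\|w-x\|^2 .\label{eq:almost}
\end{gather}
Taking $w=x$ in \eqref{eq:normal} gives $\inner{\nu_Q}{d_Q}\ge0$, and hence
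$\|d_Q\|\le\alpha L\|F(x)\|$. Taking $w=0$ in \eqref{eq:almost} gives
\begin{equation}\label{eq:descent}
\inner{F(x)}{d_Q}\le-\tfrac{\mu}{2}\|x\|^2\qquad\text{if }\alpha\ge L/\mu .
\end{equation}

An \emph{$\alpha$-path} is a locally absolutely continuous curve in $\setS$ such
that, for almost every $t$, one has $\dot x=d_Q$ for some $Q\in\QL$. The matrix may
depend on $t$ in any way. Every trajectory is an $\alpha$-path, and every
$\alpha$-path is locally Lipschitz. Along a path we write $d:=\dot x$ and
$\dot F:=\frac{d}{dt}F(x(t))$. Assumption~\ref{ass:F} gives, almost everywhere,
\begin{equation}\label{eq:Fdot}
\inner{\dot F}{d}\ge\mu\|d\|^2,\qquad\|\dot F\|\le K\|d\| .
\end{equation}
These two inequalities hold along any Lipschitz curve in $\setS$.

\subsection*{The recession cone}

The recession cone $C:=\{v:\setS+\R_+v\subset\setS\}$ is closed and convex, and
$C\subset\setS$ because $0\in\setS$. It is $\{0\}$ exactly when $\setS$ is bounded.
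Let $\Pi$ be the orthogonal projection onto $\spn C$, and put $v^\perp:=v-\Pi v$.
By \cite[Theorem~8.2]{Roc}, the cone
\[
\widehat\setS:=\{(r,ry):r>0,\ y\in\setS\}\cup(\{0\}\times C)
\]
is closed and convex. In particular, if $y_k\in\setS$ and $\|y_k\|\to\infty$, then
every limit point of $y_k/\|y_k\|$ lies in $C$. So for each $\delta>0$ there is
$c_\delta$ with
\begin{equation}\label{eq:rec}
\|y^\perp\|\le\dist(y,C)\le\delta\|y\|+c_\delta,\qquad y\in\setS .
\end{equation}
The \emph{half-plane condition} is
\begin{equation}\label{eq:HP}\tag{HP}
\dim C\le2\quad\text{and}\quad C\text{ is not a plane.}
\end{equation}
It says that $C$ is a point, a ray, a line, or a planar sector of opening at most
$\pi$. It holds for compact sets, for the product of a compact set with $\R$,
$\R^2_+$ or $\R\times\R_+$, and for the epigraph of any closed convex function of
superlinear growth. It fails for $\R^n$ when $n\ge2$ and for $\R^n_+$ when
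$n\ge3$.

\section{Two geometric estimates}\label{sec:geometry}

The speed of a path can be of order $\alpha$. The first estimate shows that its
length is nevertheless controlled uniformly in $\alpha$, unless $\setS$ contains a
plane.

\begin{lemma}[Length]\label{lem:length}
Suppose that $C$ contains no plane. There are $A\ge1$ and an $A$-Lipschitz
function $W:\setS\to\R$ with $W(0)=0$ such that, for every $\alpha>0$ and along
every $\alpha$-path,
\begin{equation}\label{eq:length}
\|d\|+\frac{d}{dt}W(x)\le A(1+\|x\|)\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
The subspace $\mathcal L:=C\cap(-C)$ has dimension at most one. Write $\tilde y$
for the component of $y$ in $\mathcal L^\perp$, so that $\tilde y\in\setS$ whenever
$y\in\setS$. The closed cone $C\cap\mathcal L^\perp$ contains no line. Hence some
$a\in\mathcal L^\perp$ satisfies $\inner{a}{v}\ge2\|v\|$ on that cone. There is
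$A_0\ge0$ with
\[
\|\tilde y\|\le\inner{a}{y}+A_0,\qquad y\in\setS .
\]
Otherwise $\|\tilde y_k\|-\inner{a}{\tilde y_k}\to\infty$ along a sequence, and a
limit point of $\tilde y_k/\|\tilde y_k\|$ is a unit vector
$v\in C\cap\mathcal L^\perp$ with $\inner av\le1$. The choice $y=x+d$ gives
\begin{equation}\label{eq:length1}
\|\tilde d\|\le\frac{d}{dt}\inner{a}{x}+A_0+(1+\|a\|)\|x\| .
\end{equation}
If $\mathcal L=\{0\}$, take $W(x)=-\inner ax$.

Now let $\mathcal L=\R e$ with $\|e\|=1$. Put $f(x):=\inner{F(x)}{e}$ and write
$d=\xi e+\tilde d$. Since $\pm e\in\setS$, we have $f(0)=0$. We claim that almost
everywhere
\begin{equation}\label{eq:length2}
\mu|\xi|+\frac{d}{dt}|f(x)|\le3KL^2\|\tilde d\| .
\end{equation}
If $|\xi|\le L^2\|\tilde d\|$, this follows from
$\frac{d}{dt}|f|\le K(|\xi|+\|\tilde d\|)$ and $\mu\le K$. Suppose that
$|\xi|>L^2\|\tilde d\|$. The choices $w=x+d\pm e$ in \eqref{eq:normal} give
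\[
-\alpha f(x)=\xi\inner{Qe}{e}+\inner{Q\tilde d}{e}.
\]
The first term on the right dominates the second. So $f(x)$ is nonzero and has
the sign of $-\xi$. For $h>0$ the point $x+h\xi e$ lies in $\setS$, at distance
$h\|\tilde d\|+o(h)$ from $x(t+h)$. Strong monotonicity gives
$\sign(\xi)\bigl(f(x+h\xi e)-f(x)\bigr)\ge\mu h|\xi|$. Therefore
$\frac{d}{dt}|f|\le-\mu|\xi|+K\|\tilde d\|$, which proves \eqref{eq:length2}.

Put $A_1:=1+3KL^2/\mu$ and $W(x):=|f(x)|/\mu-A_1\inner ax$. Since
$\|d\|\le|\xi|+\|\tilde d\|$, inequalities \eqref{eq:length1} and
\eqref{eq:length2} give \eqref{eq:length} for a large enough $A$.
\end{proof}

Every path descends against $F$, by \eqref{eq:descent}, but $F$ is not a
gradient. The second estimate shows that near a cone satisfying \eqref{eq:HP}, the
increments of $F$ are almost a positive multiple of a gradient. For $\delta>0$
define the open cone
\[
C_\delta:=\{u\in\R^n:\dist(u,C)<\delta\|u\|\}.
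\]

\begin{lemma}[Integrating factor]\label{lem:factor}
Let \eqref{eq:HP} hold and let $C\ne\{0\}$. There is $B\ge1$, depending only on
$\mu$ and $K$, with the following property. Let $p\in\setS$ and
$0<\delta\le\frac14$, and put $G(u):=F(p+u)-F(p)$. Then there are a $C^1$ function
$V$ on $C_\delta$ and a function $b:C_\delta\to[B^{-1},B]$ such that
$B^{-1}\|u\|\le V(u)\le B\|u\|$ and
\begin{equation}\label{eq:factor}
\inner{\nabla V(u)}{v}\le b(u)\frac{\inner{G(u)}{v}}{\|u\|}
+B\bigl(\delta\|v\|+\|v^\perp\|\bigr)
\end{equation}
for all $u\in C_\delta\cap(\setS-p)$ and $v\in\R^n$.
\end{lemma}

\begin{proof}
All implied constants depend only on $\mu$ and $K$. The map $G$ is defined on
$\setS-p\supset C$. On $C\setminus\{0\}$ put
$m(u):=\inner{G(u)}{u}/\|u\|^2\in[\mu,K]$. For $u\in C_\delta$ let $\hat u$ be the
nearest point of $C$, so that $\|u-\hat u\|<\delta\|u\|$. It is enough to arrange
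\begin{equation}\label{eq:gradV}
\nabla V(u)=b(u)\frac{\Pi G(\hat u)}{\|\hat u\|}+O(\delta).
\end{equation}
Indeed $G(\hat u)/\|\hat u\|=G(u)/\|u\|+O(\delta)$ when $u\in\setS-p$, and
$\inner{\Pi G(u)}{v}\le\inner{G(u)}{v}+K\|u\|\|v^\perp\|$.

If $\dim C=1$, then $\Pi G(\hat u)=m(\hat u)\hat u$. Take $V(u)=\|u\|$ and
$b(u)=1/m(\hat u)$.

Let $\dim C=2$. On $\spn C$ write $u=e^\rho(\cos\theta,\sin\theta)$, with polar
frame $e_r,e_\theta$. Choose the axes so that $C\setminus\{0\}$ is the strip
$0\le\theta\le\theta_0$, where $\theta_0\le\pi$. On this strip define $\sigma$ by
\[
\frac{\Pi G(u)}{\|u\|}=m(u)\bigl(e_r-\sigma(\rho,\theta)e_\theta\bigr).
\]
The left side has norm at most $K$, and it is $2K$-Lipschitz in each of $\rho$ and
$\theta$. Since $m\ge\mu$, the supremum norm and the Lipschitz constant of $\sigma$
are $O(1)$. Extend $\sigma$ to $\R^2$ by replacing $\theta$ with the nearest point
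of $[0,\theta_0]$. Mollification gives a smooth $\sigma_\delta$ with the same two
bounds and with $|\sigma_\delta-\sigma|\le\delta$.

Let $\Phi(\rho,\theta)$ be the value at angle zero of the solution of
$d\rho/d\theta=\sigma_\delta(\rho,\theta)$ through $(\rho,\theta)$. Then $\Phi$ is
smooth and $\Phi_\theta=-\sigma_\delta\Phi_\rho$. The variational equation gives
$\Phi_\rho=\exp\bigl(-\int_0^\theta\partial_\rho\sigma_\delta\bigr)$, with the
integral taken along that solution. So $\Phi-\rho$ and $\log\Phi_\rho$ are $O(1)$ on
the slit plane $-\pi/2<\theta<3\pi/2$. There
\[
\nabla e^{\Phi}=e^{\Phi-\rho}\,\Phi_\rho\,(e_r-\sigma_\delta e_\theta).
\]
For $u\in C_\delta$ we have
$\|\Pi u-\hat u\|\le\frac43\delta\|\hat u\|\le\frac13\|\hat u\|$. Hence $\Pi u$ lies
in the slit plane, and its coordinates $(\rho,\theta)$ differ from those of
$\hat u$ by $O(\delta)$. Put $V(u):=e^{\Phi}$ and
$b(u):=e^{\Phi-\rho}\Phi_\rho/m(\hat u)$, with $\Phi$ and $\rho$ evaluated at
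$\Pi u$. These functions satisfy \eqref{eq:gradV} and the two-sided bounds.
\end{proof}

\begin{remark}
A nonvanishing smooth field in the plane always has a local integrating factor,
and in three dimensions it generally has none. The link between this classical
fact and closed descent curves is familiar from consumer theory \cite{HR}.
Lemma~\ref{lem:factor} supplies a factor that is bounded above and below at all
scales. We use it twice, once at infinity and once infinitesimally. On a whole
plane the construction fails, because $\Phi$ need not return to its value after a
full turn.
\end{remark}

\section{Stability analysis}\label{sec:stability}

The analysis has three stages. Paths enter a ball that does not depend on
$\alpha$. Inside that ball a long step brings them close to the solution. Close to
the solution, continuity of the metric gives a rate. The first two stages use
nothing about the metric except its spectral bounds.

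\subsection{A common absorbing ball}

\begin{proposition}\label{prop:absorb}
Let \eqref{eq:HP} hold. There are $N\ge1$, $R_0>0$ and $c\in(0,\frac12]$ such that
every $\alpha$-path with $\alpha\ge L/\mu$ satisfies
\begin{equation}\label{eq:absorb}
\|x(t)\|\le\max\{Ne^{-ct}\|x(0)\|,\,R_0\},\qquad t\ge0 .
\end{equation}
The constants do not depend on $\alpha$.
\end{proposition}

\begin{proof}
For bounded $\setS$ there is nothing to prove. Otherwise take $A,W$ from
Lemma~\ref{lem:length} and $B$ from Lemma~\ref{lem:factor}. Fix
$\delta\in(0,\frac14]$ with
\[
3B\delta A\le\frac1{2B},\qquad 3B\delta(2A+1)\le\frac{\mu}{4B},
\]
and let $V$ be the function for $p=0$. By \eqref{eq:rec} there is $R\ge1$ such that
every $x\in\setS$ with $\|x\|\ge R$ lies in $C_\delta$ and satisfies
$\max\{2c_\delta,\|F(0)\|\}\le\delta\|x\|$.

Consider a path while $\|x\|\ge R$. Applying \eqref{eq:rec} to $x$ and to $x+d$
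gives $\|d^\perp\|\le\delta(\|d\|+3\|x\|)$. By \eqref{eq:descent},
$\inner{G(x)}{d}\le-\frac\mu2\|x\|^2+\delta\|x\|\|d\|$. So \eqref{eq:factor} yields
\[
\frac{d}{dt}V(x)\le-\frac{\mu}{2B}\|x\|+3B\delta\bigl(\|d\|+\|x\|\bigr).
\]
The term in $\|d\|$ can be of order $\alpha$, and we absorb it with $W$. Put
$U:=V+3B\delta W$. By \eqref{eq:length} and the choice of $\delta$,
\[
\frac{\|x\|}{2B}\le U(x)\le2B\|x\|,\qquad
\frac{d}{dt}U(x)\le-\frac{\mu}{4B}\|x\|\le-cU(x),
\]
where $c:=\min\{\frac12,\mu/(8B^2)\}$. If $\|x(t)\|>R$, integrate from the last
earlier time at which $\|x\|=R$, or from zero if there is none. This gives
\eqref{eq:absorb} with $N=4B^2$ and $R_0=4B^2R$.
\end{proof}

\subsection{The long-step limit}

Throughout this part \eqref{eq:HP} holds and $R>0$ is fixed. Put
\[
F_R:=\|F(0)\|+KR,\qquad A_R:=1+A(1+R),\qquad \ell_R:=A_R+2AR .
\]
As $\alpha\to\infty$ the paths have bounded length but unbounded speed, so a limit
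could jump. We keep track of jumps by using time plus arc length as the parameter,
a device from impulsive control and rate-independent systems \cite{BR,EM}.

A \emph{limit curve} is a Lipschitz map $s\mapsto(t(s),x(s))$ from an interval
$[0,\ell]$ into $\R\times\setS$, with $t(0)=0$ and $\|x\|\le R$, such that for almost
every $s$,
\begin{gather}
(t',\,x'+t'x)\in\widehat\setS,\qquad t'+\|x'\|\le1,\label{eq:L1}\\
\inner{F(x)}{x'}\le t'\inner{F(x)}{w-x}\quad\text{for all }w\in\setS,\label{eq:L2}\\
1+(W\circ x)'\le A_Rt' .\label{eq:L3}
\end{gather}
Primes denote derivatives in $s$. Along such a curve we follow the gap
\[
\gamma(s):=\sup_{w\in\setS}\inner{F(x(s))}{x(s)-w}\in[0,\infty].
\]
It is lower semicontinuous, and $w=0$ gives $\gamma\ge\mu\|x\|^2$. If
$\gamma(s)<\infty$, then $\inner{F(x(s))}{v}\ge0$ for every $v\in C$. By
\eqref{eq:L1} and \eqref{eq:L2}, almost every $s$ is of one of two kinds.
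\begin{itemize}
\item At a \emph{slow} point, $t'>0$, the point $y:=x+x'/t'$ lies in $\setS$ and
attains the supremum defining $\gamma$, and $\inner{F(x)}{x'}=-t'\gamma$.
\item At a \emph{fast} point, $t'=0$, $x'\in C$ and $\inner{F(x)}{x'}\le0$.
\end{itemize}

On an unbounded set the gap can be discontinuous or infinite, so its derivative
almost everywhere does not control it. The next lemma is the main step. It shows
that a sudden rise of the gap would require an outward descent curve, like that of
Example~\ref{ex:spiral}, issuing from a single point.

\begin{lemma}[The gap cannot jump upwards]\label{lem:nojump}
There is $\Gamma$ such that, on every limit curve with $\gamma(s_0)<\infty$, the
function $\gamma(s)-\Gamma s$ is finite and nonincreasing on $[s_0,\ell]$.
\end{lemma}

\begin{proof}
Put $\delta:=1/(8AB^2)$, with $B:=1$ if $C=\{0\}$. Since $\widehat\setS$ is closed,
compactness gives $\beta\in(0,1/(2A_R)]$ such that
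\begin{equation}\label{eq:beta}
(r,v+rx)\in\widehat\setS,\quad r\le\beta,\quad\|v\|\le1,\quad\|x\|\le R
\qquad\Longrightarrow\qquad \dist(v,C)\le\frac{\delta}{4A}.
\end{equation}
Set $\Gamma:=F_R+K/\beta$. We claim that if $s_0<\ell$ and $\gamma(s_0)<\infty$, then
\begin{equation}\label{eq:dini}
\gamma(s)\le\gamma(s_0)+\Gamma(s-s_0)
\end{equation}
for some $s>s_0$ arbitrarily close to $s_0$.

Suppose instead that \eqref{eq:dini} fails throughout an interval $(s_0,s_1)$. Put
\[
p:=x(s_0),\qquad u:=x-p,\qquad h:=s-s_0,\qquad G(u):=F(p+u)-F(p),
\]
so that $\|u\|\le h$. At a slow point of the interval,
\[
-\inner{F(p)}{x'}=t'\inner{F(p)}{p-y}+t'\inner{F(p)}{u}
\le t'\bigl(\gamma(s_0)+F_Rh\bigr).
\]
Adding $\inner{F(x)}{x'}=-t'\gamma(s)$ gives
\begin{equation}\label{eq:outward}
\inner{G(u)}{u'}\le-\frac{K}{\beta}\,h\,t' .
\end{equation}
This also holds at a fast point, where $\inner{F(x)}{x'}\le0\le\inner{F(p)}{x'}$.

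The left side of \eqref{eq:outward} is at least $-Kh$. Hence $t'\le\beta$ almost
everywhere on $(s_0,s_1)$, which has two consequences. First, \eqref{eq:L3} gives
$(W\circ x)'\le-\frac12$, and so
\[
\|u\|\ge\frac{h}{2A}.
\]
Second, \eqref{eq:beta} gives $\dist(u',C)\le\delta/(4A)$. The distance to a convex
cone is sublinear, so $\dist(u,C)\le\delta h/(4A)\le\delta\|u\|/2$. Thus
$u(s)\in C_\delta$ on $(s_0,s_1)$. If $C=\{0\}$, this is already a contradiction.
Otherwise let $V$ be the function of Lemma~\ref{lem:factor} at $p$. By
\eqref{eq:factor} and \eqref{eq:outward}, $(V\circ u)'\le2B\delta$ almost
everywhere. Also $V(u(s))\to0$ as $s\downarrow s_0$. Therefore
\[
\frac{h}{2AB}\le\frac{\|u\|}{B}\le V(u)\le2B\delta h=\frac{h}{4AB},
\]
a contradiction. The claim follows.

Now fix any $s_1\in(s_0,\ell]$. By lower semicontinuity, the set of
$s\in[s_0,s_1]$ satisfying \eqref{eq:dini} has a largest element. The claim,
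applied at that element, shows that it is $s_1$. So \eqref{eq:dini} holds on
$[s_0,\ell]$. The same argument applies from every later starting point.
\end{proof}

\begin{lemma}[Decay along limit curves]\label{lem:decay}
A limit curve with $t(\ell)=\tau>1$ satisfies
$\mu\|x(\ell)\|^2\le F_R\ell_R/\tau$.
\end{lemma}

\begin{proof}
Choose $s_*$ with $t(s_*)=1$. Integrating \eqref{eq:L3} gives $s_*\le\ell_R$. So
there is a slow point $s_0\le s_*$ with $t'(s_0)\ge1/\ell_R$. At that point
$\gamma(s_0)\le F_R\ell_R$ and $t(s_0)\le1$. By Lemma~\ref{lem:nojump} and Lebesgue's
theorem on monotone functions, $\gamma$ is finite and almost everywhere
differentiable on $[s_0,\ell]$, and
\begin{equation}\label{eq:lebesgue}
\gamma(s_2)-\gamma(s_1)\le\int_{s_1}^{s_2}\gamma'\,ds,
\qquad s_0\le s_1\le s_2\le\ell .
\end{equation}

Take $s\in(s_0,\ell)$ at which $t$, $x$, $F\circ x$, $W\circ x$ and $\gamma$ are
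differentiable and \eqref{eq:L1}--\eqref{eq:L3} hold. Suppose that $s$ is fast, and
put $v:=x'(s)\in C$. The function $\inner{F(x(\cdot))}{v}$ is nonnegative on
$[s_0,\ell]$ and nonpositive at $s$. Its derivative at $s$ therefore vanishes, and
\eqref{eq:Fdot} gives $v=0$. Then $(W\circ x)'(s)=0$, which contradicts
\eqref{eq:L3}.

So $s$ is slow. With its maximizer $y$ held fixed, the function
$\gamma-\inner{F(x(\cdot))}{x(\cdot)-y}$ is nonnegative and vanishes at $s$. Hence
\[
\gamma'=-\frac{\inner{(F\circ x)'}{x'}}{t'}+\inner{F(x)}{x'}\le-t'\gamma .
\]
By \eqref{eq:lebesgue}, $\gamma$ is nonincreasing on $[s_0,\ell]$, and
$\gamma(\ell)-\gamma(s_0)\le-(\tau-1)\gamma(\ell)$. Thus
$\mu\|x(\ell)\|^2\le\gamma(\ell)\le F_R\ell_R/\tau$.
\end{proof}

\begin{theorem}[Arbitrarily switching metrics]\label{thm:switch}
Let \eqref{eq:HP} hold, let $N,R_0,c$ be as in Proposition~\ref{prop:absorb}, and
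let $\varepsilon>0$. There are $\alpha_1\ge L/\mu$ and $\tau$, depending only on
$\setS$, $F$, $L$ and $\varepsilon$, such that every $\alpha$-path with
$\alpha\ge\alpha_1$ satisfies
\[
\|x(t)\|\le\varepsilon\quad\text{for all }t\ge t_0+\tau,
\qquad\text{where}\quad
t_0:=\frac1c\log\max\Bigl\{1,\frac{N\|x(0)\|}{R_0}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Take $R=R_0$, and fix $\tau>1$ with $F_R\ell_R/\tau<\mu\varepsilon^2$. By
Proposition~\ref{prop:absorb}, $\|x\|\le R$ after time $t_0$. Suppose that no
$\alpha_1$ works. After shifts of time, there are $\alpha_k\to\infty$ and
$\alpha_k$-paths on $[0,\tau]$ that stay in the ball of radius $R$ and end at norm
greater than $\varepsilon$.

Reparametrize the $k$th path by $s=t+\int_0^t\|d\|$, which is a bi-Lipschitz change
of variable. This gives curves $(t_k,x_k)$ on $[0,\ell_k]$ with
$t_k'+\|x_k'\|=1$. They satisfy \eqref{eq:L1}, because
$(t_k',x_k'+t_k'x_k)=t_k'\,(1,x_k+d)$. They satisfy \eqref{eq:L3} by
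Lemma~\ref{lem:length}. By \eqref{eq:almost} they satisfy \eqref{eq:L2} up to an
error of at most $L(\|w\|+R)^2/(2\alpha_k)$. Integrating \eqref{eq:L3} gives
$\tau\le\ell_k\le A_R\tau+2AR$.

Extend each curve by its final value. Along a subsequence, $\ell_k\to\ell$, the
curves converge uniformly to some $(t,x)$, and the derivatives of $t_k$, $x_k$ and
$W\circ x_k$ converge weakly in $L^2$ to those of $t$, $x$ and $W\circ x$. Products
of these derivatives with the uniformly convergent functions $x_k$ and $F(x_k)$
also converge weakly. Weak limits preserve membership in a fixed closed convex
set. So \eqref{eq:L1} and \eqref{eq:L3} hold almost everywhere on $[0,\ell]$. The
same is true of \eqref{eq:L2}, first for $w$ in a countable dense subset of $\setS$
and then for all $w$. Thus $(t,x)$ is a limit curve with $t(\ell)=\tau$ and
$\|x(\ell)\|\ge\varepsilon$. This contradicts Lemma~\ref{lem:decay}.
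\end{proof}

\begin{remark}
The computation at a slow point is the usual one for best-response dynamics
\cite{HS,CKA,Hough}. On a compact set there are no fast points and the gap is
Lipschitz. Theorem~\ref{thm:switch} is then an instance of the robustness of
attractors of differential inclusions; compare \cite{BHS}.
Proposition~\ref{prop:absorb} and Lemma~\ref{lem:nojump} are what the unbounded
case requires.
\end{remark}

\subsection{Exponential convergence}

For $H\in\QL$, the regularized gap function of Fukushima \cite{Fuk} is
\[
g_H(x):=\max_{w\in\setS}
\Bigl\{\inner{F(x)}{x-w}-\frac1{2\alpha}\|w-x\|_H^2\Bigr\}.
\]
The maximum is attained at $w=x+d_H$, so
\begin{equation}\label{eq:gap}
g_H(x)=\inner{\nu_H}{d_H}+\frac1{2\alpha}\|d_H\|_H^2 ,
\end{equation}
and both terms are nonnegative. Put $\kappa:=K\sqrt{\alpha L/\mu}$. The next two
lemmas hold on every closed convex set.

\begin{lemma}[Regularized gap along a path]\label{lem:gap}
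Let $x$ be an $\alpha$-path, let $H(t)\in\QL$ be locally Lipschitz, and put
$g(t):=g_{H(t)}(x(t))$. Then $g$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:gdot}
\dot g=-\inner{\dot F}{d_H}-\inner{\nu_H}{d}-\frac1{2\alpha}\inner{\dot Hd_H}{d_H}.
\end{equation}
If $\alpha\ge L/\mu$ and $\dot g\le-g$ almost everywhere on $[t_1,t_2]$, then
\begin{equation}\label{eq:rate}
\|x(t_2)\|\le\kappa\,e^{-(t_2-t_1)/2}\|x(t_1)\| .
\end{equation}
\end{lemma}

\begin{proof}
The maximizers are locally bounded, so locally $g$ is a maximum of uniformly
Lipschitz functions of $t$. Freeze $w$ at the maximizer for a given time. The
resulting function lies below $g$ and touches it at that time. Where both are
differentiable their derivatives agree, and this is \eqref{eq:gdot}.

Put $E:=g-\inner{F(0)}{x}$. Then
\[
E=\max_{w\in\setS}\Bigl\{\inner{F(x)-F(0)}{x-w}-\inner{F(0)}{w}
-\frac1{2\alpha}\|w-x\|_H^2\Bigr\}.
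\]
For $\alpha\ge L/\mu$, the choice $w=0$ gives $E\ge\frac\mu2\|x\|^2$. Dropping the
nonpositive middle term and maximizing over $\|w-x\|$ gives
$E\le\frac12\alpha LK^2\|x\|^2$. Finally
$\dot E+E=\dot g+g-\inner{F(0)}{x+d}\le0$, because $x+d\in\setS$. Gr\"onwall's
inequality gives \eqref{eq:rate}.
\end{proof}

\begin{lemma}[Nearly constant metrics]\label{lem:local}
Let $H\in\QL$ be fixed, let $\eta:=\mu/(4KL)$, and let $\alpha\ge2L/\mu$. If an
$\alpha$-path uses only matrices with $\|Q-H\|\le\eta$ on $[t_1,t_2]$, then
\eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
Put $z:=d_H-d$, where $d=d_Q$. By \eqref{eq:normal},
$\inner{\nu_Q}{z}\le0\le\inner{\nu_H}{z}$. Hence
\[
0\le\alpha\inner{\nu_H}{z}\le\alpha\inner{\nu_H-\nu_Q}{z}
=\inner{(Q-H)d}{z}-\|z\|_H^2 .
\]
It follows that $\|z\|\le L\eta\|d\|\le\frac14\|d\|$ and
$\alpha\inner{\nu_H}{z}\le L\eta^2\|d\|^2\le\frac{L}{16}\|d\|^2$. By
\eqref{eq:Fdot}, $\inner{\dot F}{d_H}\ge(\mu-KL\eta)\|d\|^2=\frac34\mu\|d\|^2$. Now
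\eqref{eq:gap} and \eqref{eq:gdot} give
\[
\dot g+g=-\inner{\dot F}{d_H}+\inner{\nu_H}{z}+\frac{\|d_H\|_H^2}{2\alpha}
\le\Bigl(-\frac{3\mu}4+\frac{L}{16\alpha}+\frac{25L}{32\alpha}\Bigr)\|d\|^2\le0 .
\qedhere
\]
\end{proof}

The tolerance $\eta$ does not shrink as $\alpha$ grows. This is what allows the
local estimate to be joined to Theorem~\ref{thm:switch}.

\begin{theorem}[Global exponential stability at long steps]\label{thm:main}
Let \eqref{eq:HP} hold, and let $\matM$ be continuous at $\bar x$. There are
$\alpha_0$ and $c>0$ such that, for every $\alpha\ge\alpha_0$, some $N_\alpha$
satisfies
\begin{equation}\label{eq:GES}
\|x(t)-\bar x\|\le N_\alpha\,e^{-c\lambda t}\|x(0)-\bar x\|,\qquad t\ge0,
\end{equation}
along all trajectories of \eqref{eq:flow}. Moreover, each trajectory satisfies
$\|x(t)-\bar x\|=O(e^{-\lambda t/2})$. The step $\alpha_0$ depends on the metric only
through $L$ and a radius $\varepsilon>0$ such that
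\[
\|Q(x)-Q(\bar x)\|\le\frac{\mu}{4KL}
\qquad\text{for }x\in\setS,\ \|x-\bar x\|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $\alpha_1$ and $\tau$ from Theorem~\ref{thm:switch} for this $\varepsilon$, and
put $\alpha_0:=\max\{\alpha_1,2L/\mu\}$. Note that $\kappa\ge1$. We use
Lemma~\ref{lem:local} with $H=Q(0)$.

If $\|x(0)\|<\varepsilon/\kappa$, then \eqref{eq:rate} prevents $\|x\|$ from reaching
$\varepsilon$. So $\|x(t)\|\le\kappa e^{-t/2}\|x(0)\|$ for all $t$.

Let $\|x(0)\|\ge\varepsilon/\kappa$. For $t<t_0$, Proposition~\ref{prop:absorb} gives
$\|x(t)\|\le Ne^{-ct}\|x(0)\|$. On $[t_0,t_0+\tau]$ it gives $\|x\|\le R_0$. After
$t_0+\tau$ the trajectory stays in the ball of radius $\varepsilon$, where
Lemma~\ref{lem:local} applies. Thus
\[
\|x(t)\|\le\max\{R_0,\kappa\varepsilon\}\,e^{\tau/2}e^{-(t-t_0)/2},
\qquad t\ge t_0 .
\]
This is the asymptotic rate. It also gives \eqref{eq:GES}, because $c\le\frac12$ and
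$e^{ct_0}\le\max\{\kappa/\varepsilon,N/R_0\}\|x(0)\|$.
\end{proof}

\section{Metrics that no step can stabilize}\label{sec:obstruction}

If $-\matM(x)F(x)$ is a recession direction, the forward point is feasible at
every step, and $\alpha$ only rescales time. We arrange this along whole
trajectories.

\begin{proposition}\label{prop:obstruction}
Fix any $\bar x\in\setS$. In each of the two cases below, there are an affine
$1$-strongly monotone $F$ with $F(\bar x)=0$, a globally Lipschitz $C^\infty$ metric
satisfying Assumption~\ref{ass:M}, and a nonempty relatively open set
$\Omega\subset\setS$, such that the conclusion holds for all $\alpha,\lambda>0$.
\begin{enumerate}
\item If $C$ contains a plane, every trajectory starting in $\Omega$ is periodic
and nonconstant.
\item If $\dim C\ge3$, every trajectory starting in $\Omega$ tends to infinity
exponentially fast.
\end{enumerate}
\end{proposition}

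\begin{proof}
In case (i), let $e_1,e_2$ be an orthonormal basis of a linear plane in $C$. Put
$\zeta:=0$ and $x_*:=e_1$. In case (ii), choose orthonormal vectors
$e_1,e_2,e_3\in\spn C$ with $e_3$ in the relative interior of $C$. Choose $k$ so
large that
\begin{equation}\label{eq:ball}
ke_3+v\in C\qquad\text{for all }v\in\spn C\text{ with }\|v\|\le2 .
\end{equation}
Put $\zeta:=1$ and $x_*:=e_1+ke_3$. In both cases $x_*\in C\subset\setS$. Define
\[
J:=e_2e_1^\top-e_1e_2^\top,\qquad Z:=\zeta\Pi-J,\qquad F(x):=x+\omega Jx .
\]
Since $J$ is skew and $\Pi J=J\Pi=J$, the operator $F$ is $1$-strongly monotone and
\[
q(x):=-\inner{F(x)}{Zx}=\omega\|Jx\|^2-\zeta\|\Pi x\|^2 .
\]
Fix $\omega$ so large that $q(x_*)>2(1+\|x_*\|^2)$.

\emph{The metric.} Where $q>0$, use the quasi-Newton secant formula
\[
\matM_0(x):=I-\frac{F(x)F(x)^\top}{\|F(x)\|^2}+\frac{(Zx)(Zx)^\top}{q(x)} .
\]
Then $\matM_0(x)F(x)=-Zx$. The first two terms form the orthogonal projection onto
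the complement of $F(x)$, and the third is semidefinite and positive on $F(x)$. So
$\matM_0(x)$ is positive definite. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on
$(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\begin{equation}\label{eq:badmetric}
\matM(x):=I+\chi\Bigl(\frac{q(x)}{1+\|x\|^2}\Bigr)\bigl(\matM_0(x)-I\bigr).
\end{equation}
The cutoff has bounded derivative. Its support lies in the closed cone
$q\ge\|x\|^2$, at positive distance from the origin. On that cone, away from the
origin, $\matM_0$ is smooth and homogeneous of degree zero. Hence $\matM$ is smooth,
has uniform spectral bounds, and has bounded derivative.

\emph{The trajectories.} Let $\Omega$ consist of the $x_0\in\setS$ with
$q(x_0)>2(1+\|x_0\|^2)$ and, in case (ii), $\|Zx_0-ke_3\|<2$. It contains $x_*$,
since in case (ii) $Zx_*=ke_3+e_1-e_2$. For $x_0\in\Omega$ put
\[
x(t):=e^{\alpha tZ}x_0=x_0^\perp+e^{\zeta\alpha t}e^{-\alpha tJ}\Pi x_0 .
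\]
Then $q(x(t))=e^{2\zeta\alpha t}q(x_0)$ and $\|x(t)\|\le e^{\zeta\alpha t}\|x_0\|$. So
the cutoff equals one for all $t\ge0$, and $\matM(x)F(x)=-Zx$ along the curve. Also
\[
Zx(t)=e^{\zeta\alpha t}e^{-\alpha tJ}Zx_0\in C .
\]
In case (i) this holds because the range of $J$ lies in $C$. In case (ii) it follows
from \eqref{eq:ball}, because the rotation $e^{-\alpha tJ}$ preserves $\spn C$ and
fixes $e_3$. Consequently $x(t)\in x_0+C\subset\setS$, and the forward point
$x+\alpha Zx$ lies in $\setS$. The right-hand side of \eqref{eq:flow} is therefore
$\alpha Zx=\dot x$, so $x(t)$ is the unique trajectory from $x_0$. Since $q(x_0)>0$,
we have $Jx_0\ne0$, and both conclusions follow.
\end{proof}

Case (i) transfers the rotating-metric mechanism of \cite[Example~2]{Als} from a
disc to a plane. Case (ii) applies also to sets that contain no line.

\begin{theorem}[Classification of feasible sets]\label{thm:class}
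For a closed convex set $\setS\subset\R^n$, the following are equivalent.
\begin{enumerate}
\item The recession cone of $\setS$ satisfies \eqref{eq:HP}.
\item For every $F$ and $\matM$ satisfying Assumptions~\ref{ass:F} and~\ref{ass:M},
with $\matM$ continuous at $\bar x$, the solution is globally exponentially stable
for \eqref{eq:flow} at all sufficiently large $\alpha$.
\item For every affine strongly monotone $F$ and every globally Lipschitz
$C^\infty$ metric satisfying Assumption~\ref{ass:M}, there is at least one
$\alpha>0$ at which the trajectories from a dense subset of $\setS$ converge to
$\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii).
If (i) fails, then $C$ is a plane or $\dim C\ge3$. So (iii) fails by
Proposition~\ref{prop:obstruction}.
\end{proof}

\begin{remark}[Continuity at the solution cannot be dropped]
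Let $\dim\setS\ge2$, place $\bar x=0$ in the relative interior of $\setS$, and take
orthonormal $e_1,e_2\in\spn\setS$. Use the construction above with $\zeta=0$ and
$\omega=2$, but with the cutoff $\chi(q(x)/\|x\|^2)$ in \eqref{eq:badmetric} and
with $\matM(0)=I$. This metric satisfies Assumption~\ref{ass:M} and is smooth away
from $\bar x$. On the plane of $e_1,e_2$ one has $\matM F=Jx$. For every $\alpha$,
all sufficiently small circles about $\bar x$ in that plane are periodic orbits.
So Theorem~\ref{thm:switch} cannot be improved to exact convergence.
\end{remark}

\section{Explicit steps for Lipschitz metrics}\label{sec:explicit}

In this section $Q(\cdot)$ is Lipschitz on $\setS$ with constant $\Lambda>0$. If
$\matM$ is $K_M$-Lipschitz, one may take $\Lambda=L^2K_M$. We may now use the moving
matrix $H(t)=Q(x(t))$ in Lemma~\ref{lem:gap}. Then $d_H=d$ and
$\|\dot H\|\le\Lambda\|d\|$. Write $\nu:=\nu_H$. By \eqref{eq:Fdot}, \eqref{eq:gap} and
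\eqref{eq:gdot},
\begin{equation}\label{eq:moving}
\dot g\le-\inner{\nu}{d}-\Bigl(\mu-\frac{\Lambda\|d\|}{2\alpha}\Bigr)\|d\|^2,
\qquad
\dot g+g\le-\Bigl(\mu-\frac{L+\Lambda\|d\|}{2\alpha}\Bigr)\|d\|^2 .
\end{equation}
This is the descent computation of \cite{Fuk} with one more term. The point is
that the metric derivative enters divided by $\alpha$.

\begin{theorem}[Compact sets]\label{thm:explicit}
Let $\setS$ be compact with diameter $D$. If
\begin{equation}\label{eq:threshold}
\alpha>\frac{\Lambda D}{2\mu},
\end{equation}
then every trajectory satisfies $\|x(t)-\bar x\|=O(e^{-\vartheta\lambda t/2})$, where
$\vartheta:=\min\{1,(2\alpha\mu-\Lambda D)/L\}$. If
$\alpha\ge(\Lambda D+2L)/(2\mu)$, then
\[
\|x(t)-\bar x\|\le K\sqrt{\alpha L/\mu}\;e^{-\lambda t/2}\|x(0)-\bar x\| .
\]
\end{theorem}

\begin{proof}
Both $x$ and $x+d$ lie in $\setS$, so $\|d\|\le D$. Under \eqref{eq:threshold}, the
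first inequality in \eqref{eq:moving} and \eqref{eq:gap} give
$\dot g\le-\vartheta g$. Hence
$\|\dot x\|^2\le2\alpha Lg\le2\alpha Lg(0)e^{-\vartheta t}$. The trajectory therefore
has a limit, which it approaches at the stated rate. Letting $d\to0$ in
\eqref{eq:normal} shows that the limit solves $\mathrm{VI}(F,\setS)$. For the larger
steps, the second inequality in \eqref{eq:moving} gives $\dot g\le-g$, and
Lemma~\ref{lem:gap} applies.
\end{proof}

The counterexample of \cite[Section~6]{Als} has $\mu=1$, $D=2.2$, $L=3+\sqrt5$ and
$K_M\le3.571$, so $\Lambda\le98$. Its flow has an annulus of periodic orbits at
$\alpha=0.05$. By Theorem~\ref{thm:explicit}, the same operator and metric give
global exponential convergence at every $\alpha\ge108$.

\begin{example}[The threshold is optimal within a factor of two]\label{ex:sharp}
Let $\setS$ be the unit disc, let $J$ be the rotation through $\pi/2$, and let
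$F(x)=x+\omega Jx$ with $\omega\ge2$. Given $\alpha>0$, put
\[
r:=(1+\alpha^2\omega^2)^{-1/2},\qquad v:=\frac{x}{\max\{r,\|x\|\}},\qquad
Q(x):=I+\frac1\omega\bigl(v(Jv)^\top+(Jv)v^\top\bigr).
\]
In complex notation the bracket is the map $z\mapsto iv^2\bar z$. So
Assumption~\ref{ass:M} holds with $L=2$, and $Q$ is Lipschitz with constant
$\Lambda=2/(\omega r)=2(\alpha^2+\omega^{-2})^{1/2}$. On the circle $\|x\|=r$ one has
$Q(x)\,\omega Jx=F(x)$. The forward point $x-\alpha\omega Jx$ has norm one, so this
circle is a periodic orbit. Here $\mu=1$ and $D=2$, and
$\alpha\mu/(\Lambda D)\to\frac14$ as $\omega\to\infty$. Thus the factor $\frac12$ in
\eqref{eq:threshold} cannot be replaced by any number below $\frac14$.
\end{example}

\begin{remark}[Infeasible initial states]
Convergence from outside $\setS$ is left open in \cite{Als}. Let $\setS$ be compact,
let the hypotheses on $F$ and $Q$ hold on all of $\R^n$, and let
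$\alpha\ge(\Lambda D+2L)/(2\mu)$. Lemma~\ref{lem:gap} and \eqref{eq:moving} use
$x+d\in\setS$, but they do not use $x\in\setS$. Variation of constants gives
$x(t)\in e^{-t}x(0)+(1-e^{-t})\setS$, so $\|d\|\le D+e^{-t}\dist(x(0),\setS)$. Hence
$\dot g\le-g$ as soon as $\Lambda e^{-t}\dist(x(0),\setS)\le L$. Every solution in
$\R^n$ therefore satisfies $\|x(t)-\bar x\|=O(e^{-\lambda t/2})$.
\end{remark}

The last result separates the two cases of Proposition~\ref{prop:obstruction}. On
a set such as $\R^n_+$, long steps remove all cycles from any fixed bounded region.
A failure then requires large excursions.

\begin{proposition}\label{prop:excursion}
Suppose that $C$ contains no plane. There is $c_1$ such that, if $R\ge1$ and
$\alpha\ge c_1R^2$, every trajectory that stays within distance $R$ of $\bar x$
during a time interval of length $1/\lambda$ satisfies
$\|x(t)-\bar x\|=O(e^{-\lambda t/2})$.
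\end{proposition}

\begin{proof}
Integrate \eqref{eq:length} over that interval. At some time $\|d\|\le4AR$, and
then
\[
g\le\|F(x)\|\|d\|\le4A(\|F(0)\|+K)R^2 .
\]
Choose $c_1\ge L/\mu$ so large that this is less than
$g_*:=\alpha\mu^2/(2L\Lambda^2)$. While $g\le g_*$, \eqref{eq:gap} gives
$\Lambda\|d\|\le\alpha\mu$, and \eqref{eq:moving} gives $\dot g\le-g$. So $g$ never
reaches $g_*$ afterwards, and Lemma~\ref{lem:gap} applies.
\end{proof}

\section{Limitations and Further Work}\label{sec:further}

Closed convex sets fall into three classes. If the recession cone lies in a
half-plane, long steps stabilize every metric with spectral bounds that is
continuous at the solution. If it contains a plane, one family of cycles can
survive every step. In the remaining case no fixed cycle of a Lipschitz metric
survives, but a divergent spiral can. One consequence concerns modelling.
Intersecting $\setS$ with a box that contains $\bar x$ leaves the solution
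unchanged, and it moves any problem into the first class.

The step $\alpha_0$ of Theorem~\ref{thm:main} comes from a compactness argument.
Our explicit global threshold covers only Lipschitz metrics on compact sets, and
there the best constant is located only in $[\frac14,\frac12]$. We do not know how
fast the radius $\varepsilon$ of Theorem~\ref{thm:switch} can shrink with $\alpha$.

Long steps also have a cost. The certified prefactor $\kappa$ grows like
$\sqrt\alpha$, and the flow becomes stiff near an interior solution. A discrete
scheme $x_{k+1}=x_k+hd_{Q_k}$ would therefore pair a large $\alpha$ with a small $h$.
The best trade-off between the two is open.

Finally, strong monotonicity is used at every stage. It cannot simply be replaced
by monotonicity, since for $F(x)=Jx$ and $\matM\equiv I$ on a disc, small circles
are periodic at every step. The classification also quantifies over all metrics.
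For a restricted class, such as diagonal metrics, more feasible sets may be
stabilizable.

\end{document}
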